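\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Tr}{Tr}

\title{A Randomized Primal-Dual Frank-Wolfe Method with Linear Memory\\ and $\widetilde{\mathcal O}(\sqrt m/\varepsilon)$ Oracle Calls for $m$ Constraints}
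\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual hybrid gradient (PDHG) method reaches accuracy $\varepsilon$ with $\OO(1/\varepsilon)$ projections. When projections are replaced by a linear minimization oracle (LMO), the standard general guarantee for methods that store only a few vectors is $\OO(1/\varepsilon^2)$ oracle calls. We show that the $1/\varepsilon$ rate can be recovered at the price of a factor $\sqrt m$ and logarithms, where $m$ is the number of linear constraints. Our method is randomized, stores $\OO(1)$ vectors of length $m$ besides its output, and takes at most one Frank-Wolfe step per iteration. For a linear objective over any compact convex set, it solves the penalized problem to accuracy $\varepsilon$ with high probability, using $\Ot(\sqrt m/\varepsilon)$ LMO calls in expectation. This covers trace-constrained semidefinite programs that have a dual solution, without strict complementarity or low rank. The bound improves on $1/\varepsilon^2$ once $\varepsilon$ is below $1/\sqrt m$, up to logarithms. The same method minimizes a smooth convex function over any compact convex subset of $\R^m$ with $\Ot(\sqrt{m/\varepsilon})$ LMO calls and no active set. It also minimizes a Lipschitz convex function on $\R^m$ over a ball with $\Ot(\sqrt m/\varepsilon)$ first-order queries and $\Ot(m)$ bits, so the subgradient method is not query-optimal among randomized methods with nearly linear memory. The main idea is to draw the Frank-Wolfe step size so that the dual dynamics preserve a Gibbs measure. The error accumulated over all steps is then bounded by the logarithm of a volume.
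\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the saddle-point problem
\begin{equation}\label{prob:saddle}\tag{P-Saddle-Point}
\min_{x\in\HH,\ z\in\KK}\ \max_{\norm y\le R}\ \ip cx+\ip y{\A x-z}.
\end{equation}
Here $\HH$ is a nonempty compact convex subset of a Euclidean space, $\KK\subset\R^m$ is nonempty, compact and convex, and $\A$ is linear. The two sets are accessed only through linear minimization oracles (LMOs). Maximizing over $y$ and minimizing over $z$ leaves
\[
P_R(x):=\ip cx+R\dist(\A x,\KK),
\]
which is the usual exact penalty function for
\begin{equation}\label{prob:constrained}\tag{P$'$}
\text{minimize}\quad\ip cx\quad\text{subject to}\quad x\in\HH\quad\text{and}\quad\A x\in\KK .
\end{equation}
The main example is a trace-constrained semidefinite program (SDP). There $\HH$ is a spectrahedron, $\KK=\{b\}$, and an LMO call is one extreme eigenvector computation.

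For $\KK=\{b\}$, the primal-dual hybrid gradient method \citep{chambolle2011} reads
\begin{equation}\tag{PDHG}\label{alg:pdhg}
x_{t+1}=\proj_\HH\big(x_t-\tau(c+\A^\top y_t)\big),\qquad
y_{t+1}=y_t+\sigma\big(\A(2x_{t+1}-x_t)-b\big).
\end{equation}
Its ergodic rate is $\OO(1/t)$, but a projection can cost far more than an LMO call. Prakhya and Wang \citep{prakhya2026} approximate the projection by warm-started Frank-Wolfe iterations and give a relative error rule that preserves the outer rate. Their bound on the total number of inner iterations is conditional. It assumes that the outer steps decay by an exact power law, and its favorable form for SDPs also needs strict complementarity of the subproblems and good enough warm starts. Their experiments use at most 25 inner iterations per outer iteration.

This suggests a basic question. Can a primal-dual method have an $\OO(1/t)$ rate on every instance, with a bounded number of LMO calls per iteration and the small memory of \eqref{alg:pdhg}? The constant would have to grow at least like $\sqrt m$ (Section~\ref{sec:sharp}). We show that this growth suffices, up to logarithms.

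Let $L\ge\max\{\norm{\A x-z}:x\in\HH,\ z\in\KK\}$. We give a randomized method that makes at most two oracle calls and one Frank-Wolfe step per iteration. It stores $\OO(1)$ vectors in $\R^m$ and a primal iterate that it updates but never otherwise uses. With high probability it achieves the following, where the counts are expected values.
\begin{enumerate}
\item It minimizes $P_R$ over $\HH$ to accuracy $\varepsilon$ with $\Ot(\sqrt m\,LR/\varepsilon)$ LMO calls (Theorem~\ref{thm:constrained}). This solves \eqref{prob:constrained} if there is a multiplier of norm at most $R/2$. No eigengap, rank bound or error bound is assumed.
\item It minimizes $\ip cx+f(\A x)$ over $\HH$, for $f$ convex and $\beta$-smooth on $\R^m$, with $\Ot(\diam(\A\HH)\sqrt{\beta m/\varepsilon})$ LMO calls (Theorem~\ref{thm:smooth}). Work on $f$ alone is not counted. This is an $\Ot(m/t^2)$ Frank-Wolfe rate on every compact convex set.
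\item It minimizes an $L$-Lipschitz convex function on $\R^m$ over a ball of radius $R$ with $\Ot(\sqrt m\,LR/\varepsilon)$ evaluations of the function and a subgradient (Theorem~\ref{thm:lipschitz}).
\end{enumerate}
With success probability $2/3$, all three bounds survive inverse-polynomial oracle errors and rounding of the state to $\Ot(m)$ bits (Theorem~\ref{thm:robust}). The first and third improve on the classical $(LR/\varepsilon)^2$ once $LR/\varepsilon$ exceeds $\sqrt m$ by a polylogarithmic factor. We know of no earlier method with nearly linear memory and a general bound $\mathrm{poly}(m)\,\varepsilon^{-a}$ with $a<2$.

The idea is as follows. As in \eqref{alg:pdhg}, the dual variable moves with a velocity given by the constraint residual, and a Frank-Wolfe step changes that velocity by an impulse. After $t$ impulses of unit size, the residual is the velocity divided by $t$. The usual analysis lets each impulse add a unit of energy. It therefore bounds the speed by $\sqrt t$ and the residual by $1/\sqrt t$. We draw the impulse as if the dual variable were a particle hitting a wall held at a fixed temperature. The impulses still have at least unit size on average, but the dynamics now preserve a Gibbs measure. The total gain in energy is then at most the logarithm of a volume ratio, which is $\Ot(m)$. The speed stays at $\Ot(\sqrt m)$, and the residual becomes $\Ot(\sqrt m/t)$.

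The method is not \eqref{alg:pdhg} with a capped inner loop, since its step sizes are random and it uses a level variable and restarts. We make no claim about the capped scheme itself. Our bounds count oracle calls and not matrix-vector products.

\textbf{Organization}: Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} introduces cuts and the dual function. Section~\ref{sec:method} defines the method and analyzes it for a general Lipschitz convex function. Section~\ref{sec:application} recovers primal solutions for \eqref{prob:constrained}, for SDPs and for the projection subproblem. Appendix~\ref{app:robust} treats approximate oracles and finite precision.

\section{Related Works}\label{sec:related}
\subsection{Inexact PDHG and Conditional Gradient Methods}
PDHG with inexact proximal steps is analyzed in \citep{rasch2020}. Frank-Wolfe inner solvers are used in \citep{kolmogorov2021,prakhya2026}. Single-loop methods that alternate one Frank-Wolfe step with one multiplier step appear in \citep{gidel2018,yurtsever2019,silveti2020,wang2026}. The closest benchmark for us is CGAL \citep{yurtsever2019}, which needs $\OO(1/\varepsilon^2)$ LMO calls to make both the objective error and the infeasibility at most $\varepsilon$. Its sketched version solves SDPs with very little storage \citep{yurtsever2021}.

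Faster rates are known under extra structure. Examples include polytopes \citep{lacoste2015,kolmogorov2021}, strongly convex sets \citep{garber2015} and interior solutions \citep{bach2012}. For the spectrahedron, \citep{garber2026} obtains eventual linear convergence under quadratic growth and strict complementarity. Local linear convergence of exact PDHG for SDPs is studied in \citep{jiang2026}. We use none of these conditions.

\subsection{Convex Optimization with Limited Memory}
An LMO is a first-order oracle for the dual function, so our question is tied to black-box nonsmooth optimization. In dimension $m$, the subgradient method makes $\OO(1/\varepsilon^2)$ queries with linear memory. Cutting-plane methods make $\Ot(m)$ queries with quadratic memory \citep{nemirovski1983,vaidya1996}. Woodworth and Srebro \citep{woodworth2019} asked for the trade-off between the two resources. Superlinear memory is necessary for the optimal query count \citep{marsden2022,chen2023}. The recursive method of \citep{blanchard2023} beats the subgradient method with nearly linear memory when $\varepsilon\le m^{-\Omega(m)}$. Randomized smoothing with acceleration \citep{duchi2012} takes $\OO(m^{1/4}/\varepsilon)$ rounds, but its bound on the total number of queries is still of order $1/\varepsilon^2$.

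For the feasibility problem with a separation oracle, Blanchard \citep{blanchard2024} proved that nearly linear memory forces essentially $1/\varepsilon^2$ queries at small inverse-polynomial accuracies, even for randomized methods. Our results show that this lower bound does not extend to convex minimization with a first-order oracle.

\subsection{Piecewise Deterministic Samplers}
Our dynamics are assembled from known Monte Carlo components. Bounces at a rate proportional to the uphill slope come from the bouncy particle sampler \citep{peters2012,bouchard2018}. Redrawing the normal velocity at a bounce comes from forward event-chain Monte Carlo \citep{michel2020}. Hamiltonian motion between bounces is used in \citep{vanetti2017}, unbiased random gradients in \citep{pakman2017}, and simulation by thinning in \citep{lewis1979}. The invariance in Lemma~\ref{lem:density} is the standard property of such samplers, and we prove the form that we need. That entropy limits the heat supplied by a thermal wall is classical in kinetic theory \citep{darrozes1966}.

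Sampling gives optimization algorithms through annealing \citep{kalai2006}. Billiard walks are proposed in \citep{gryazina2014}, and \citep{lu2022} proves that momentum can speed up mixing. Restarted Hamiltonian flows accelerate smooth optimization \citep{fu2025}. Our analysis needs no mixing estimate, and the process may stay far from equilibrium. We use invariance only to bound the energy. Progress comes from the virial identity of mechanics, and the number of bounces is bounded by a momentum balance.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation and terminology:}\quad Norms are Euclidean, and $B(y,r)$ is a closed ball. We write $a_+=\max\{a,0\}$, $a_-=(-a)_+$, and $F^\star$ for the minimum value of $F$. Constants in $\OO(\cdot)$ are absolute, and $\Ot(\cdot)$ also hides logarithmic factors. A Rayleigh variable $\xi$ has density $\xi e^{-\xi^2/2}$ on $(0,\infty)$, so $\xi^2/2$ is standard exponential. All random draws are independent.

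\subsection{Convex Analysis Preliminaries}
\begin{definition}[Cut]
Let $F:\R^m\to\R$ be convex and let $\delta\ge0$. A \textbf{$\delta$-cut} of $F$ at $y$ is an affine function $\ell\le F$ with $\ell(y)\ge F(y)-\delta$. A \textbf{cut} is a $0$-cut.
\end{definition}
A first-order oracle returns a cut. If $F$ is $G$-Lipschitz, the slope of every $\delta$-cut has norm at most $G$. At almost every point $F$ is differentiable and the cut is unique. The following lemma removes a ball constraint.

\begin{lemma}\label{lem:penalty}
Let $D:\R^m\to\R$ be convex and $L$-Lipschitz, let $\Pi$ be the projection onto $B(0,R)$, and set
\begin{equation}\label{eq:F}
F(y):=D(y)+2L(\norm y-R)_+ .
\end{equation}
Then $F$ is convex and $3L$-Lipschitz, $D\circ\Pi\le F$, and $F^\star=\min_{B(0,R)}D$. Moreover, $F(0)-F^\star\le LR$ and $\{F\le F^\star+2LR\}\subset B(0,3R)$.
\end{lemma}
\begin{proof}
Since $\norm{y-\Pi y}=(\norm y-R)_+$, we have $F(y)\ge D(\Pi y)+L(\norm y-R)_+$. Also $F=D$ on $B(0,R)$. The claims follow from these two facts.
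\end{proof}

\subsection{Saddle-Point Problem}
For \eqref{prob:saddle} we use the negated dual function
\begin{equation}\label{eq:D}
D(y):=\max_{x\in\HH,\ z\in\KK}\big\{-\ip cx-\ip y{\A x-z}\big\}.
\end{equation}
It is convex and $L$-Lipschitz, and the minimax theorem gives $\min_{B(0,R)}D=-\min_\HH P_R$. One LMO call for each set gives a maximizer $(s,z)$ in \eqref{eq:D}, and hence the cut
\begin{equation}\label{eq:atomcut}
y'\mapsto-\ip cs-\ip{y'}{\A s-z}.
\end{equation}
We call $s$ the \textbf{atom} of this cut. A cut of $F$ in \eqref{eq:F} is obtained by adding a cut of the penalty term.

\section{A Randomized Primal-Dual Frank-Wolfe Method}\label{sec:method}
The method runs in stages, each of which reduces the dual error by a constant factor. Throughout this section, $F:\R^m\to\R$ is convex and $G$-Lipschitz and attains its minimum. A stage receives a center $y_0$, numbers $\Delta,r>0$ with $Gr\ge2\Delta$, and a failure probability $p\in(0,1/2]$. Its accuracy guarantee uses the following assumption.

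\begin{assumption}\label{ass:stage}
$F(y_0)-F^\star\le\Delta$, and $\{F\le F^\star+2\Delta\}\subset B(y_0,r)$.
\end{assumption}

For a sufficiently large absolute constant $C_0$, set
\[
d:=m+1,\qquad \kappa:=\frac{Gr}{\Delta}\ge2,\qquad \Lambda:=C_0\,d\log\frac{d\kappa}{p},\qquad V:=2\sqrt\Lambda,\qquad \rho:=\kappa\Lambda .
\]
We measure function values in units of $\theta:=\Delta/\Lambda$ and work with
\[
\phi(u):=\frac{F(y_0+\theta u/G)-F(y_0)}{\theta}.
\]
This function is $1$-Lipschitz, $\phi(0)=0$, and its cuts correspond to those of $F$. Assumption~\ref{ass:stage} becomes
\begin{equation}\label{eq:scaled}
\phi^\star\ge-\Lambda,\qquad \{\phi\le\phi^\star+2\Lambda\}\subset B(0,\rho).
\end{equation}

The state consists of a position $q=(u,h)\in\R^m\times\R$ and a velocity $v\in\R^d$. We call $h$ the level. With $e_d$ the last coordinate vector, a dual step of length $\tau$ is the free fall
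\[
\Phi_\tau(q,v):=\big(q+\tau v-\tfrac12\tau^2e_d,\ v-\tau e_d\big).
\]
The map $\Phi_\tau$ preserves volume in $\R^{2d}$. The graph of $\phi$ acts as a soft wall with potential
\[
U_0(q):=2(\phi(u)-h)_+ ,
\]
which is convex and $3$-Lipschitz. Algorithm~\ref{alg:sample} returns a subgradient $g$ of $U_0$ at a random point within distance $1/100$ of $q$. It always satisfies $\norm g\le 2\sqrt2<3$ and $\ip g{e_d}\le0$. Algorithm~\ref{alg:stage} is one stage. Its primal updates are omitted when the oracle has no atoms.

\begin{algorithm}[ht]
\caption{$\mathrm{Sample}(q)$}\label{alg:sample}
\begin{algorithmic}[1]
\State Draw $(\tilde u,\tilde h)$ uniformly from the cube $q+[-\varrho,\varrho]^d$, where $\varrho=1/(100\sqrt d)$
\State Call the oracle for a cut $\ell$ of $\phi$ at $\tilde u$, with slope $a$ and atom $s$
\State \Return $g=2(a,-1)$ if $\ell(\tilde u)>\tilde h$ and $g=0$ otherwise, together with $s$
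\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{Stage}(y_0,\Delta,r,p)$}\label{alg:stage}
\begin{algorithmic}[1]
\State Draw $q,v$ uniformly from $[0,d^{-1/2}]^d$ and $T$ uniformly from $[60\kappa V,\,60\kappa V+1]$
\State Set $t=0$, $\sigma=1$, $W=0$, and take any $x\in\HH$
\While{$t<T$ and $\norm v\le V$}
  \State $(q',v')=\Phi_{2\sigma}(q,v)$ and $g'=\mathrm{Sample}(q')$; draw $\zeta$ uniformly from $[1/2,1]$
  \If{$\sigma\ip{g'}{v'}>\zeta$}
    \State $\sigma\gets\sigma/2$ \Comment{backtracking}
  \Else
    \State Draw $\chi$ exponential with rate $2$, and set $\tau=\sigma\min\{\chi,1\}$
    \State $(q,v)\gets\Phi_\tau(q,v)$ and $t\gets t+\tau$; update $\int_0^tu$ \Comment{dual step}
    \State $(g,s)=\mathrm{Sample}(q)$; draw $\zeta'$ uniformly from $[0,2]$
    \If{$\chi<1$ and $\sigma\ip gv>\zeta'$}
      \State Draw a Rayleigh variable $\xi$; set $\nu=g/\norm g$ and $w=2(\ip v\nu+\xi)/\norm g$
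      \State $v\gets v-(\ip v\nu+\xi)\nu$, \ $W\gets W+w$, \ $\sigma\gets1$ \Comment{bounce}
      \State $x\gets x+(w/W)(s-x)$ \Comment{Frank-Wolfe step}
    \EndIf
  \EndIf
\EndWhile
\State \Return $\bar y=y_0+\frac{\theta}{Gt}\int_0^tu$ and $x$
\end{algorithmic}
\end{algorithm}

Index the bounces by $k$. The $k$th bounce adds $-w_k(a_k,-1)$ to $v$. Following the last coordinate of $v$ gives the momentum balance
\begin{equation}\label{eq:momentum}
W=\sum_kw_k=t+\ip{v(t)-v(0)}{e_d},\qquad w_k\ge\xi_k/\sqrt2 .
\end{equation}
After the first bounce, the primal iterate is $x=\sum_kw_ks_k/W$.

To see the relation to \eqref{alg:pdhg}, take $F$ from \eqref{eq:F} and \eqref{eq:D} with $\KK=\{b\}$, and suppose that the penalty term is inactive. Then the first $m$ coordinates of $v(t)-v(0)$ equal $(W/G)(\A x-b)$. Up to its initial velocity, the dual variable moves along the constraint residual.

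We first show that one look-ahead query controls all the slopes that precede it.

\begin{lemma}\label{lem:slopes}
Let $(q_i,v_i)=\Phi_{\tau_i}(q,v)$ for $i=1,2$, with $\tau_1<\tau_2$. If $g_i$ is any possible output of $\mathrm{Sample}(q_i)$, then
\[
\ip{g_1}{v_1}\le\ip{g_2}{v_2}+\frac{0.12}{\tau_2-\tau_1}.
\]
\end{lemma}
\begin{proof}
The vector $g_i$ is a subgradient of the $3$-Lipschitz function $U_0$ at a point within $0.01$ of $q_i$. For $\{i,j\}=\{1,2\}$, this gives
\[
U_0(q_j)\ge U_0(q_i)+\ip{g_i}{q_j-q_i}-0.06\ge U_0(q_i)+(\tau_j-\tau_i)\ip{g_i}{v_i}-0.06 .
\]
The second step uses $q_j-q_i=(\tau_j-\tau_i)v_i-\frac12(\tau_j-\tau_i)^2e_d$ and $\ip{g_i}{e_d}\le0$. Adding the two inequalities proves the claim.
\end{proof}

This lemma and the momentum balance bound the cost of a stage.

\begin{lemma}[Cost of a stage]\label{lem:cost}
In expectation, Algorithm~\ref{alg:stage} makes $\OO(\kappa\sqrt\Lambda)$ bounces and $\OO(\kappa\sqrt\Lambda\log\Lambda)$ oracle calls. This holds with or without Assumption~\ref{ass:stage}.
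\end{lemma}
\begin{proof}
At the start of any iteration, \eqref{eq:momentum} gives $W\le T+2V$. Hence a $(k+1)$th bounce can occur only if $\xi_1+\dots+\xi_k\le\sqrt2(T+2V)$. The $\xi_k$ are independent and identically distributed, so the expected number of bounces is $\OO(\kappa V)$.

A halving of $\sigma$ requires $3\sigma(V+2)>1/2$. Thus there are $\OO(\log V)$ halvings in each stretch without a bounce, and $\OO(\kappa V\log V)$ in total in expectation.

Each dual step with $\sigma=1$ adds an independent copy of $\min\{\chi,1\}$ to $t$. The expected number of these steps is $\OO(\kappa V)$.

Charge each dual step with $\sigma<1$ to the most recent halving. Suppose that this halving, from $2\sigma$ to $\sigma$, happened at time $t_0$. It observed $\ip{g'}{v'}>1/(4\sigma)$ at time $t_0+4\sigma$ on the current free-fall path. By Lemma~\ref{lem:slopes}, every sample on that path from time $t_0+5\sigma$ onward has $\sigma\ip gv>1/4-0.12>1/8$. Reaching that time takes $\OO(1)$ dual steps in expectation. Afterwards, each dual step ends in a bounce with probability at least $(1-e^{-2})/16$. Conditionally on the past, each halving is therefore charged $\OO(1)$ steps in expectation. Finally, each iteration makes at most two oracle calls.
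\end{proof}

Next we identify the law of the trajectory $(q(t),v(t))$. Let $Q_q$ be the law of $g$ in $\mathrm{Sample}(q)$. If the look-ahead test is passed, Lemma~\ref{lem:slopes} gives $\sigma\ip gv\le1.12<2$ for every possible sample in the next $\sigma$ units of time. In that window, a candidate bounce arrives at rate $2/\sigma$ and is accepted with probability exactly $\sigma\ip gv_+/2$. So, given the whole past, bounces with vector $g$ occur with intensity
\begin{equation}\label{eq:intensity}
\ip gv_+\,Q_q(dg),
\end{equation}
whatever the value of $\sigma$.

Algorithm~\ref{alg:stage} thus simulates exactly, until it stops, the process that follows $\Phi$ and bounces with intensity \eqref{eq:intensity}. This is a piecewise deterministic process and has the strong Markov property \citep{davis1993}. Its speed after $k$ bounces is at most $1+t+\xi_1+\dots+\xi_k$, so bounces do not accumulate. We regard the process as defined for all $t\ge0$.

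Let $U(q)$ be the average of $U_0$ over $q+[-\varrho,\varrho]^d$. Then $U$ is continuously differentiable, and $\nabla U(q)=\int g\,Q_q(dg)$. Jensen's inequality gives $U\ge U_0$. Define the energy
\begin{equation}\label{eq:energy}
\En(q,v):=\tfrac12\norm v^2+h+U(q)-\phi^\star\ \ge\ \tfrac12\norm v^2+\big(\phi(u)-\phi^\star\big)+|\phi(u)-h| .
\end{equation}
The inequality follows from $h+2(\phi-h)_+=\phi+|\phi-h|$.

\begin{lemma}[Density bound]\label{lem:density}
If the law of $(q(0),v(0))$ has density at most $Me^{-\En}$, then so does the law of $(q(t),v(t))$ for every $t\ge0$.
\end{lemma}
\begin{proof}
Put $\pi=e^{-\En}$ and $\lambda_\pm(q,v)=\int\ip gv_\pm\,Q_q(dg)$. The total bounce rate is $\lambda_+$, and during free fall
\begin{equation}\label{eq:dE}
\frac{d}{dt}\En=\ip{\nabla U(q)}v=\lambda_+-\lambda_- .
\end{equation}
For a measure $\mu$ on states, let $\mathcal J\mu$ be the measure of post-bounce states that $\mu$ produces per unit time. The operator $\mathcal J$ is linear and positive. We claim that
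\begin{equation}\label{eq:flux}
\mathcal J\pi=\lambda_-\pi .
\end{equation}
Fix $q$ and $g\ne0$, and write $v=\omega\nu+v_\perp$ with $v_\perp\perp\nu$. A bounce leaves $q$ and $v_\perp$ unchanged and replaces $\omega$ by $-\xi$. Since $\int\omega_+e^{-\omega^2/2}d\omega=1$, it sends the measure $\norm g\,\omega_+e^{-\omega^2/2}d\omega$ to $\norm g\,\omega_-e^{-\omega^2/2}d\omega$. Integrating over $v_\perp$, $g$ and $q$ proves \eqref{eq:flux}.

Let $\mu_t^k$ be the law at time $t$, restricted to the event that fewer than $k$ bounces have occurred. We show by induction that $\mu_t^k\le M\pi$ for all $t$, starting from $\mu_t^0=0$. For a state $\mathbf z$ and $0\le\tau\le t$, put $\mathbf z_\tau=\Phi_{\tau-t}(\mathbf z)$ and $S(\tau)=\exp(-\int_\tau^t\lambda_+(\mathbf z_{\tau'})\,d\tau')$. Decompose by the time of the last bounce, and use that $\Phi$ preserves volume. In terms of densities, for almost every $\mathbf z$,
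\begin{align*}
\mu_t^{k+1}(\mathbf z)&=\mu_0^1(\mathbf z_0)S(0)+\int_0^t(\mathcal J\mu_\tau^k)(\mathbf z_\tau)S(\tau)\,d\tau\\
&\le M\Big[\pi(\mathbf z_0)S(0)+\int_0^t\lambda_-(\mathbf z_\tau)\pi(\mathbf z_\tau)S(\tau)\,d\tau\Big].
\end{align*}
By \eqref{eq:dE}, the last integrand is the derivative of $\tau\mapsto\pi(\mathbf z_\tau)S(\tau)$. So the bracket equals $\pi(\mathbf z)$. Letting $k\to\infty$ finishes the proof.
\end{proof}

A single bounce may add a constant amount of energy, and a stage may contain many more than $\Lambda$ bounces. The next lemma shows that the net gain is nevertheless a small fraction of $\Lambda$. This is the step that uses finite dimension.

\begin{lemma}[Energy bound]\label{lem:energy}
Let Assumption~\ref{ass:stage} hold and let $t_1=60\kappa V+2$. With probability at least $1-p$, the energy stays below $1.2\Lambda$ throughout $[0,t_1]$.
\end{lemma}
\begin{proof}
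The initial state has density $d^d$ on a set where $\norm q\le1$ and $\norm v\le1$. On that set $\En\le\Lambda+5$, by \eqref{eq:scaled} and $U_0(0)=0$. Hence Lemma~\ref{lem:density} applies with $M=d^de^{\Lambda+5}$.

By \eqref{eq:scaled} and \eqref{eq:energy}, a state with $\En\le2\Lambda$ satisfies $\norm u\le\rho$, $|h-\phi(u)|\le2\Lambda\le\rho$ and $\norm v\le V\le\rho$. The shell $\Sigma=\{|\En-1.2\Lambda|\le2\}$ therefore has volume at most $(2\rho)^{2d}$. For every $t$,
\begin{equation}\label{eq:shell}
\Prob\big[(q(t),v(t))\in\Sigma\big]\le d^d(2\rho)^{2d}e^{7-\Lambda/5}.
\end{equation}

Let $t^\star$ be the first time that $\En\ge1.2\Lambda$. If this level is reached during free fall, there is no overshoot. A bounce changes the energy by $\xi^2/2-\ip v\nu^2/2$, where $\xi^2/2$ is a fresh standard exponential variable. If the level is crossed at a bounce, the overshoot is therefore standard exponential, by lack of memory. In either case, conditionally on $t^\star\le t_1$, the overshoot is at most $1$ with probability at least $1-1/e$.

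While $\En\le2\Lambda$, both the bounce rate and $|d\En/dt|$ are at most $3V$. Starting from an overshoot of at most $1$, the process thus stays in $\Sigma$ for the next $1/(3V)$ units of time with probability at least $1/e$. So the expected time spent in $\Sigma$ during $[0,t_1+1]$ is at least $\Prob[t^\star\le t_1]/(13V)$. Comparing with \eqref{eq:shell} gives
\[
\Prob[t^\star\le t_1]\le13V(t_1+1)\,d^d(2\rho)^{2d}\,e^{7}\,e^{-\Lambda/5}.
\]
The factor in front of $e^{-\Lambda/5}$ has logarithm $\OO(d\log(C_0d\kappa/p))$. Since $\Lambda=C_0d\log(d\kappa/p)$, the right-hand side is at most $p$ when $C_0$ is large enough.
\end{proof}

We can now prove that a stage makes progress. Let $\bar\ell$ be the average, with weights $w_k/W$, of the cuts of $F$ at which bounces occurred. It is used only in the analysis.

\begin{theorem}[One stage]\label{thm:stage}
Let Assumption~\ref{ass:stage} hold. With probability at least $1-p$, Algorithm~\ref{alg:stage} ends with $W>0$ and
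\[
F(\bar y)-F^\star\le0.85\,\Delta,\qquad \bar\ell(y)\ge F^\star-2.6\,\Delta\quad\text{for all }y\in B(y_0,r).
\]
\end{theorem}
\begin{proof}
We work in the units of $\phi$, on the event of Lemma~\ref{lem:energy}. The speed stays below $\sqrt{2.4\Lambda}<V$, so the loop ends at a time $t\in[60\kappa V,t_1]$. By \eqref{eq:momentum} and $\kappa\ge2$,
\begin{equation}\label{eq:Wt}
|W-t|\le2V\le t/60 .
\end{equation}

Fix $u^\circ\in B(0,\rho)$, put $q^\circ=(u^\circ,\phi^\star)$, and consider $I=\ip{q-q^\circ}v$. By \eqref{eq:scaled} and \eqref{eq:energy}, we have $\norm u\le\rho$ and $|h-\phi^\star|\le1.2\Lambda\le\rho$. Hence $|I|\le3\rho V$ at all times.

During free fall, \eqref{eq:energy} gives
\begin{align*}
\frac{dI}{dt}=\norm v^2-(h-\phi^\star)
&\le 2.4\Lambda-2(\phi(u)-\phi^\star)-2|\phi(u)-h|-(h-\phi^\star)\\
&\le2.4\Lambda-3(\phi(u)-\phi^\star).
\end{align*}
At the $k$th bounce we have $\ell_k(\tilde u)>\tilde h$, and therefore $\ell_k(u)-h\ge-1/50$. The jump of $I$ at that bounce is
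\[
-w_k\big[\ip{a_k}{u-u^\circ}-(h-\phi^\star)\big]
=-w_k\big[\ell_k(u)-h+\phi^\star-\ell_k(u^\circ)\big]
\le\frac{w_k}{50}-w_k\big[\phi^\star-\ell_k(u^\circ)\big].
\]
Summing all changes of $I$ over $[0,t]$ yields
\begin{equation}\label{eq:virial}
W\big[\phi^\star-\bar\ell(u^\circ)\big]+3\int_0^t\big(\phi(u)-\phi^\star\big)\le2.4\Lambda t+6\rho V+\frac W{50}\le2.55\,\Lambda t .
\end{equation}
The last step uses $6\rho V=6\kappa\Lambda V\le0.1\Lambda t$ and \eqref{eq:Wt}.

Take $u^\circ$ to be a minimizer of $\phi$. Then the first term in \eqref{eq:virial} is nonnegative because $\bar\ell\le\phi$, and Jensen's inequality gives the first claim. For general $u^\circ$, drop the integral and divide by $W\ge59t/60$ to get the second.
\end{proof}

The full method restarts this procedure. Given $y_0$, a bound $\Delta_0\ge F(y_0)-F^\star$ and a target $\varepsilon$, let $\Delta_j=0.9^j\Delta_0$. Let $J$ be the first index with $3\Delta_J\le\varepsilon$. For suitable radii $r_j$, we run
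\begin{equation}\label{alg:restart}\tag{Restart}
(y_{j+1},x_{j+1})=\mathrm{Stage}\big(y_j,\ \Delta_j,\ r_j,\ p/(J+1)\big),\qquad j=0,\dots,J .
\end{equation}
From here on we use Theorem~\ref{thm:stage} only with the weaker constants $0.9$ and $3$. The slack is needed in Appendix~\ref{app:robust}.

\begin{theorem}[Lipschitz convex minimization]\label{thm:lipschitz}
Let $D:\R^m\to\R$ be convex and $L$-Lipschitz, and let $0<\varepsilon\le LR$ and $0<p\le1/2$. Apply \eqref{alg:restart} to $F$ in \eqref{eq:F}, with $G=3L$, $y_0=0$, $\Delta_0=LR$ and $r_j=6R$. With probability at least $1-p$,
\[
D(\Pi y_{J+1})-\min_{B(0,R)}D\le\varepsilon .
\]
The method stores $\OO(1)$ vectors in $\R^m$, and its expected number of oracle calls is
\begin{equation}\label{eq:count}
\OO\Big(\sqrt m\,\frac{LR}{\varepsilon}\,\log^{3/2}\frac{mLR}{\varepsilon p}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $F(y_j)-F^\star\le\Delta_j$, which holds for $j=0$. By Lemma~\ref{lem:penalty}, both $y_j$ and the set $\{F\le F^\star+2\Delta_j\}$ lie in $B(0,3R)$. So Assumption~\ref{ass:stage} holds with radius $6R$. Theorem~\ref{thm:stage} then gives $F(y_{j+1})-F^\star\le\Delta_{j+1}$, except with probability $p/(J+1)$. A union bound and $D\circ\Pi\le F$ prove the accuracy claim.

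Stage $j$ has $\kappa_j=18LR/\Delta_j$. These numbers increase geometrically to $\OO(LR/\varepsilon)$. Every stage has $\Lambda=\OO(m\log(mLR/(\varepsilon p)))$. Summing the bounds of Lemma~\ref{lem:cost} gives \eqref{eq:count}.
\end{proof}

\section{Application of the Method to \eqref{prob:constrained}}\label{sec:application}
\subsection{Theoretical Guarantees for \eqref{prob:constrained}}
The second conclusion of Theorem~\ref{thm:stage} certifies the Frank-Wolfe iterate. Let $P^\star$ be the optimal value of \eqref{prob:constrained}. We call $y^\star$ a \textbf{multiplier} if $\ip cx+\ip{y^\star}{\A x-z}\ge P^\star$ for all $x\in\HH$ and $z\in\KK$.

\begin{theorem}\label{thm:constrained}
Run the method of Theorem~\ref{thm:lipschitz} on the function $D$ in \eqref{eq:D}, and let $x=x_{J+1}$. The expected number of LMO calls is given by \eqref{eq:count}. With probability at least $1-p$, the point $x\in\HH$ satisfies
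\[
P_R(x)\le\min_\HH P_R+\varepsilon .
\]
If \eqref{prob:constrained} is feasible and has a multiplier of norm at most $R/2$, then on the same event
\[
|\ip cx-P^\star|\le\varepsilon\qquad\text{and}\qquad\dist(\A x,\KK)\le2\varepsilon/R .
\]
\end{theorem}
\begin{proof}
Suppose that all stages succeed, and consider the last one. Each of its cuts is a function \eqref{eq:atomcut} for some pair $(s_k,z_k)$, plus a cut of the penalty term. The latter is nonpositive on $B(0,R)$. Put $z=\sum_kw_kz_k/W\in\KK$. Since $B(0,R)\subset B(y_J,6R)$, Theorem~\ref{thm:stage} shows that for all $\norm y\le R$,
\[
-\ip cx-\ip y{\A x-z}\ge\bar\ell(y)\ge F^\star-3\Delta_J\ge-\min_\HH P_R-\varepsilon .
\]
Minimizing the left-hand side over $y$ gives $P_R(x)\le\ip cx+R\norm{\A x-z}\le\min_\HH P_R+\varepsilon$.

If \eqref{prob:constrained} is feasible, then $\min_\HH P_R\le P^\star$. With a multiplier of norm at most $R/2$, we obtain
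\[
-\tfrac R2\dist(\A x,\KK)\le\ip cx-P^\star\le\varepsilon-R\dist(\A x,\KK).
\]
Both remaining claims follow.
\end{proof}

\subsection{Application to Semidefinite Programming}
Consider the SDP over symmetric $n\times n$ matrices
\begin{equation}\label{eq:sdp}
\text{minimize}\quad\ip CX\quad\text{subject to}\quad\A X=b\in\R^m,\quad\Tr X=\alpha,\quad X\succeq0 .
\end{equation}

\begin{corollary}
Suppose that \eqref{eq:sdp} is feasible and has a multiplier of norm at most $R/2$. Let $L=\sqrt2\,\alpha\norm\A$, $0<\varepsilon\le LR$ and $0<p\le1/2$. With probability at least $1-p$, the method returns $X\succeq0$ with
\[
\Tr X=\alpha,\qquad|\ip CX-P^\star|\le\varepsilon,\qquad\norm{\A X-b}\le2\varepsilon/R .
\]
The expected number of extreme eigenvector computations is given by \eqref{eq:count}. Apart from the data, the eigensolver and the output, the method stores $\OO(m+n)$ numbers.
\end{corollary}
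\begin{proof}
Take $\HH=\{X\succeq0:\Tr X=\alpha\}$ and $\KK=\{b\}$. The set $\HH$ has diameter at most $\sqrt2\alpha$ and $b\in\A\HH$, so $L$ is a valid bound. The atom at $y$ is $\alpha\mathbf s\mathbf s^\top$, where $\mathbf s$ is a unit eigenvector for the smallest eigenvalue of $C+\A^\top y$. Now apply Theorem~\ref{thm:constrained}.
\end{proof}

The matrix $X$ is changed only by rank-one Frank-Wolfe steps and does not affect the other variables. It can therefore be streamed out, or replaced by a sketch as in \citep{yurtsever2021}.

\subsection{Smooth Objectives and the Projection Subproblem}
For a smooth objective, the dual function grows quadratically near its minimizer. The radii in \eqref{alg:restart} can then shrink, which gives a faster rate. In the next theorem we assume that $f$ minus a linear function can be minimized over a Euclidean ball. This operation does not involve $\HH$. It has a closed form for the projection subproblem of \eqref{alg:pdhg}, where $\A$ is the identity, $m$ is the ambient dimension, and $f$ is half a squared distance.

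\begin{theorem}\label{thm:smooth}
Let $P(x)=\ip cx+f(\A x)$, where $f:\R^m\to\R$ is convex with $\beta$-Lipschitz gradient. Let $L\ge\sqrt\beta\,\diam(\A\HH)$, $0<\varepsilon\le L^2$ and $0<p\le1/2$. With probability at least $1-p$, a suitable instance of \eqref{alg:restart} returns $x\in\HH$ with $P(x)\le\min_\HH P+\varepsilon$. It stores $\OO(1)$ vectors, and its expected number of LMO calls is
\[
\OO\Big(L\sqrt{\frac m\varepsilon}\,\log^{3/2}\frac{mL^2}{\varepsilon p}\Big).
\]
\end{theorem}
\begin{proof}
Translate $\HH$, rescale $\A$, and move the linear part of $f$ into $c$. We may then assume that $0\in\HH$, $\beta=1$, $f(0)=0$ and $\nabla f(0)=0$. In particular, $\norm{\A x}\le L$ on $\HH$. Define
\[
\psi(y)=\max_{\norm z\le3L}\{\ip zy-f(z)\},\qquad
\Psi_x(y)=\psi(y)-\ip{c+\A^\top y}x,\qquad F=\max_{x\in\HH}\Psi_x .
\]
The function $F$ is convex and $4L$-Lipschitz. One LMO call and one cut of $\psi$ give a cut of $F$, and this cut lies below $\Psi_s$ for its atom $s$.

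For $x\in\HH$, put $y_x=\nabla f(\A x)$. Convexity of $f$ gives $\Psi_x(y_x)=-P(x)$. Choosing $z=\A x+y-y_x$ in the definition of $\psi$ and using smoothness gives
\begin{equation}\label{eq:growth}
\Psi_x(y)\ge-P(x)+\tfrac12\norm{y-y_x}^2\qquad\text{whenever }\norm{y-y_x}\le2L .
\end{equation}
Let $x^\star$ minimize $P$ over $\HH$, and put $y^\star=y_{x^\star}$. First-order optimality of $x^\star$ gives $F(y^\star)=\Psi_{x^\star}(y^\star)=-P(x^\star)$. Since $F\ge\Psi_{x^\star}$, inequality \eqref{eq:growth} and convexity show that $F^\star=-P(x^\star)$ and that
\[
\{F\le F^\star+2\Delta\}\subset B(y^\star,2\sqrt\Delta)\qquad\text{for }0<\Delta\le L^2/2 .
\]
Also $F(0)=-\min_\HH\ip cx$, so $F(0)-F^\star\le L^2/2$.

Run \eqref{alg:restart} with $G=4L$, $y_0=0$, $\Delta_0=L^2/2$ and $r_j=5\sqrt{\Delta_j}$. Whenever $F(y_j)-F^\star\le\Delta_j$, the ball $B(y_j,r_j)$ contains $B(y^\star,3\sqrt{\Delta_j})$, so Assumption~\ref{ass:stage} holds. Thus all stages succeed with probability at least $1-p$. Since $\kappa_j=20L/\sqrt{\Delta_j}$, Lemma~\ref{lem:cost} gives the stated count.

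Write $x=x_{J+1}$ and $\Delta=\Delta_J$. By Theorem~\ref{thm:stage},
\begin{equation}\label{eq:cert}
\Psi_x\ge\bar\ell\ge F^\star-3\Delta\qquad\text{on }B(y^\star,3\sqrt\Delta).
\end{equation}
Let $\gamma=\norm{y_x-y^\star}\le L$, and suppose that $\gamma>3\sqrt\Delta$. We have $\Psi_x(y^\star)\le F^\star$, and \eqref{eq:growth} gives $\Psi_x(y^\star)-\Psi_x(y_x)\ge\gamma^2/2$. Consider the point of the segment $[y^\star,y_x]$ at distance $3\sqrt\Delta$ from $y^\star$. By convexity, $\Psi_x$ is at most $F^\star-\frac32\gamma\sqrt\Delta<F^\star-3\Delta$ there, which contradicts \eqref{eq:cert}. Hence \eqref{eq:cert} applies at $y_x$, where it reads $P(x)\le P(x^\star)+3\Delta\le P(x^\star)+\varepsilon$.
\end{proof}

\subsection{Dependence on the Number of Constraints}\label{sec:sharp}
The standard sparsity example \citep{jaggi2013} shows that the factor $\sqrt m$ is needed for general sets. Let $\HH$ be the unit simplex in $\R^m$, with an LMO that returns vertices. Take $\A=I$, $c=0$, $b=\mathbf 1/m$, $\KK=\{b\}$ and $L=R=1$. Any convex combination $x$ of at most $m/2$ vertices has $\norm{x-b}^2\ge2/m-1/m=1/m$.

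A method that outputs a convex combination of LMO answers therefore needs more than $m/2$ calls to reach $\varepsilon=1/(2\sqrt m)$. For such methods, no bound $\Ot(m^aLR/\varepsilon)$ with $a<1/2$ is possible. The same example with $f=\frac12\norm{\cdot-b}^2$ and $\varepsilon=1/(4m)$ rules out a smaller power of $m$ in Theorem~\ref{thm:smooth}. We do not claim that $\sqrt m$ is optimal for the spectrahedron.

\section{Conclusion}
A primal-dual method can converge at rate $\Ot(\sqrt m/t)$ on every instance of \eqref{prob:saddle} while taking at most one Frank-Wolfe step per iteration and storing a few vectors of length $m$. With suitably random step sizes, the errors of the individual steps need not be small or summable, because their net effect is bounded by a log-volume. The same argument gives an $\Ot(m/t^2)$ Frank-Wolfe rate for smooth objectives. It also improves on the subgradient method, with nearly linear memory, at accuracies below roughly $1/\sqrt m$.

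These results are theoretical. We have not optimized the constants or run experiments. Our analysis also requires more accurate eigenvectors than CGAL does, so it does not establish a gain in matrix-vector products. Two questions seem natural: whether LMO errors of order $\varepsilon$ can be tolerated, and whether $\mathrm{poly}(m)/\varepsilon$ is the best possible query bound with nearly linear memory.

\appendix
\section{Approximate Oracles and Finite Precision}\label{app:robust}
An LMO with additive error $\delta$, such as an approximate eigenvector computation, produces a $\delta$-cut through \eqref{eq:atomcut}. Lemma~\ref{lem:density} is an exact statement, and bouncing trajectories can be very sensitive to perturbations. The random query point in Algorithm~\ref{alg:sample} resolves both difficulties. We first show that, at a random point, all approximate cuts are close to the exact one.

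\begin{lemma}\label{lem:cuts}
Let $\phi:\R^m\to\R$ be convex and $1$-Lipschitz, and let $\tilde u$ be uniform on an axis-parallel cube of side $2\varrho$. For $\delta>0$, let $Z$ be the diameter of the set of slopes of $\delta$-cuts of $\phi$ at $\tilde u$. Then $\E Z\le3m\sqrt{\delta/\varrho}$.
\end{lemma}
\begin{proof}
For $\gamma>0$, put $D_i(u)=(\phi(u)-\phi(u-\gamma e_i))/\gamma\in[-1,1]$. The slope $a$ of any $\delta$-cut at $\tilde u$ satisfies
\[
D_i(\tilde u)-\delta/\gamma\le a_i\le D_i(\tilde u+\gamma e_i)+\delta/\gamma .
\]
The integral of $D_i(u+\gamma e_i)-D_i(u)$ along any segment parallel to $e_i$ is at most $2\gamma$, because it equals the difference of two integrals of $D_i$ over segments of length $\gamma$. Hence $\E Z\le m(\gamma/\varrho+2\delta/\gamma)$. Take $\gamma=\sqrt{\delta\varrho}$.
\end{proof}

Set $\Gamma=(m+1)LR/\varepsilon$ for Theorems~\ref{thm:lipschitz} and~\ref{thm:constrained}, and $\Gamma=(m+1)L^2/\varepsilon$ for Theorem~\ref{thm:smooth}. In finite precision, the primal output means the convex combination of the returned atoms with the computed weights, which are rounded to nonnegative numbers.

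\begin{theorem}\label{thm:robust}
There is an absolute constant $C$ with the following property. Suppose that the oracle returns $\delta$-cuts with $\delta\le\varepsilon\Gamma^{-C}$, possibly chosen adaptively. Suppose also that Algorithm~\ref{alg:stage} keeps $C\log\Gamma$ bits per number. Then the accuracy conclusions of Theorems~\ref{thm:lipschitz}, \ref{thm:constrained} and~\ref{thm:smooth} hold with probability at least $2/3$, within a deterministic budget of oracle calls given by their bounds for constant $p$.

The state occupies $\OO(m\log\Gamma)$ bits. This excludes the oracle's workspace, the primal output, and the single offset $F(y_0)$, which is needed to absolute accuracy $\varepsilon\Gamma^{-C}$.
\end{theorem}
\begin{proof}
Give each stage the failure parameter $p'=1/(100(J+1))$. Fix a stage whose actual center satisfies Assumption~\ref{ass:stage}. We couple the perturbed run with an exact run from the same center. Below, $\mathrm{poly}$ denotes a quantity bounded by a fixed power of $\Gamma$ that does not depend on $C$. Let $\eta$ be an inverse power of $\Gamma$, to be chosen at the end. For $C$ large, every oracle error and every rounding error is at most $\eta^4$ in the units of $\phi$.

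By Lemmas~\ref{lem:cost} and~\ref{lem:energy} and Markov's inequality, with probability at least $1-2p'$ the exact run obeys the energy bound and makes at most $N=\mathrm{poly}$ iterations. All its state variables are then bounded by $\mathrm{poly}$, and every $\xi_k$ is at most $V$.

View the random draws of the perturbed run as roundings of real variables with the prescribed laws. Use the same real variables in both runs, except in Algorithm~\ref{alg:sample}. There we use a maximal coupling of the uniform laws on the two cubes. Each run keeps its correct law. We show by induction over the iterations that, outside exceptional events, the runs take the same branches and their states differ by at most $\mathrm{poly}\cdot\eta$.

\emph{Queries.} If the centers of the cubes differ by $\mathrm{poly}\cdot\eta$, the two sampled points coincide before rounding, except with probability $\mathrm{poly}\cdot\eta$. The perturbed run then receives an $\OO(\eta^4)$-cut at the query point of the exact run. That point is uniform on a cube given the past. By Lemma~\ref{lem:cuts} and Markov's inequality, the two slopes differ by at most $\eta$, except with probability $\mathrm{poly}\cdot\eta$. This bound covers every admissible answer, so adaptive choices do not matter.

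\emph{Branches.} Every test other than the speed test compares a quantity with one of $\tilde h,\zeta,\chi,\zeta',T$. In the exact run, continued without its stopping rule, this variable has conditional density at most $\mathrm{poly}$ given the quantity it is compared with. So the test is within $\mathrm{poly}\cdot\eta$ of a tie with probability at most $\mathrm{poly}\cdot\eta$. The speed test is passed with margin at least $V-\sqrt{2.4\Lambda}\ge1$.

\emph{Growth of errors.} The map $v\mapsto v-(\ip v\nu+\xi)\nu$ is nonexpansive in $v$, and it is $\OO(V)$-Lipschitz in $(\nu,\xi)$ on the relevant range. The two normals differ by $\OO(\eta)$ regardless of the accumulated position error, because the sampled points coincide. Each iteration therefore adds $\OO(V\eta)$ to the velocity error, which stays $\OO(NV\eta)$. The errors in $q$, $t$, the weights and $\int u$ follow by summing over at most $N$ iterations, and they are at most $\mathrm{poly}\cdot\eta$. This closes the induction.

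The exceptional events have total probability $\mathrm{poly}\cdot\eta$. Outside them, the two time averages of $u$ differ by $\mathrm{poly}\cdot\eta$, and so do the two averaged cuts on $B(0,\rho)$. Choose $\eta$ so that this probability is at most $p'$ and these differences are at most $0.05\Lambda$. Then, with probability at least $1-3p'$, the perturbed stage satisfies Theorem~\ref{thm:stage} with constants $0.9$ and $3$, and it makes the same number of calls as the exact run.

The proofs of Theorems~\ref{thm:lipschitz}--\ref{thm:smooth} use only these constants. All stages succeed with probability at least $0.97$. Stop the method if its number of calls exceeds ten times the bound on the expected total for the exact runs. By Markov's inequality, this lowers the success probability by at most $0.1$.
\end{proof}

\end{document}
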